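# Performance Limits of Analog to Digital Converters Near Full Scale Depend on the Arithmetic of the Filter Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest worst-case filtered error achievable by a causal Analog to Digital Converter (ADC) with arbitrary inputs in $[-1,1]$. The extreme output levels are $\pm(1+\epsilon)$, the largest gap between levels is $\delta$, and the relative headroom is $h=\epsilon/\delta\le 1/3$. The shaping filter has poles on the unit circle, of largest multiplicity $m$, and none outside it. If all its poles on the circle are roots of unity, the optimal error has order $\delta h^{1-m}$. Otherwise it is $O(\delta h^{1-3m/2})$, and this order is attained along a sequence $h\to0$. When just one conjugate pair fails to consist of roots of unity, we determine the order for every $h$ in terms of rational approximations to its angle. All constants depend only on the filter. We also give filters for which finite-tap Delta-Sigma Modulators obeying the usual no-overload condition miss the optimum by a power of $h$.

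## I. INTRODUCTION AND MOTIVATION

An ADC must choose each output before it sees the next input, so it can repair a rounding error only by biasing later outputs. When the input is near full scale, little bias is available. This paper asks how quickly the best possible performance deteriorates as that margin, the *headroom*, shrinks.

We use the model of Osqui, Megretski and Roozbehani [1], [2], who measure an ADC by the worst-case average size of its filtered error. In [1] they compute certified lower bounds from a Bellman inequality. They assume positive headroom, and their computation requires at most one filter pole on the unit circle. Osqui and Megretski [3] prove a lower bound proportional to the step of a uniform quantizer. They show that a Delta-Sigma Modulator (DSM) attains it if the quantizer is wide enough to avoid saturation. That bound does not depend on the headroom.

In the signal processing literature, small headroom has been studied mainly for poles at $z=1$. There, Güntürk's sparse feedback filters [4], refined in [5], already give an upper bound of order $h^{1-m}$. For second-order modulators, see also [6] and [7]. Krahmer and Ward [8] prove an amplitude-dependent lower bound on the error as the oversampling ratio grows, by a counting argument that does not use causality. In error diffusion, the accumulated error is known to stay bounded under finiteness conditions on the directions involved [9], [10]. This parallels the case of simple roots of unity below.

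We give lower bounds for any number of poles on the unit circle, together with converters showing that their worst-case exponent cannot be improved. With a single simple pole on the circle, as in [1], the optimal error is of order $\delta$ however small the headroom is. With a simple pair $e^{\pm i\pi\theta}$, this remains true exactly when $\theta$ is rational. For badly approximable $\theta$, the order is $\delta h^{-1/2}$. To our knowledge, neither this arithmetic dependence nor the general exponent $3m/2-1$ was known.

Section II states the problem and Section III explains the method. Section IV contains the results, Section V gives examples, and Section VI concludes. The proofs are in Section VII.

### Notation and Terminology

- $\|x\|$ is the distance from $x\in\mathbb R$ to the nearest integer, and $|\cdot|$ is the Euclidean norm.
- A number $\theta$ is *badly approximable* if $\inf_{k\ge1}k\|k\theta\|>0$.
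- $c$ and $C$ are positive constants that depend only on the filter and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## II. PROBLEM FORMULATION

### A. Analog to Digital Converters

An ADC $\Psi$ is any sequence of maps
$$u[n]=\Upsilon_n(r[0],\dots,r[n])\in U,\qquad r[n]\in[-1,1].$$
The alphabet $U\subset\mathbb R$ is finite, with $\max U=-\min U=1+\epsilon$. It may have only two levels, and it need not be uniform. Let $\delta$ be the largest gap between consecutive levels. Except in Corollary 1, we assume
$$0<h:=\epsilon/\delta\le 1/3 .$$

### B. The Shaping Filter

The filter $G(z)=\sum_{k\ge1}g[k]z^{-k}$ is real, rational and strictly proper, with no poles in $|z|>1$. Its poles on the unit circle are called *boundary poles*. We assume that there are $d\ge1$ of them, counted with multiplicity, and write $m$ for their largest multiplicity. The error is $w=r-u$. The filtered error is $q=g*w$, with zero initial state.

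### C. ADC Performance and Optimization

For $1\le p<\infty$, let
$$\mathcal J_p(\Psi)=\sup_r\ \limsup_{T\to\infty}\Big(\frac1T\sum_{n<T}|q[n]|^p\Big)^{1/p},$$
and let $\mathcal J_\infty(\Psi)=\sup_{r,n}|q[n]|$. Put $\gamma_p=\inf_\Psi\mathcal J_p(\Psi)$. For finite $p$, the quantity $\gamma_p^p$ is the optimal performance of [1] with cost $\phi(q)=|q|^p$.

We have $\gamma_1\le\gamma_p\le\gamma_\infty$. We prove lower bounds for $\gamma_1$ and upper bounds for $\gamma_\infty$, so $\gamma$ below stands for any $\gamma_p$.

## III. OUR APPROACH

### A. Lower Bounds from a Random Test Signal

In place of a value function, we use a random signal $f_n$ and choose the input to correlate $w[n]$ with $f_n$. The signal is the difference of two sinusoids. One is fixed at a boundary pole, and the phase of the other jumps by $\pm\sigma$ whenever it is scheduled to meet the first.

When the sign of $f_n$ is predictable, the ADC can reduce the correlation by only $O(\epsilon)$. At a jump the sign is unpredictable, and the correlation gains about $\delta\sigma$, as in the discrete Tanaka formula. An ADC with finite cost cannot correlate with the fixed sinusoid. The gain therefore goes to the random one, which lies in a narrow band where $|G|$ is large.

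Roughly, an irrational frequency difference allows one jump every $1/\sigma$ samples. The gain rate $\delta\sigma^2$ exceeds the loss rate $\epsilon$ when $\sigma\approx h^{1/2}$. The band then has width $\sigma^3\approx h^{3/2}$, which explains the exponent.

### B. Upper Bounds from a Rounding Game

Vectors $b_0,\dots,b_{T-1}\in\mathbb R^d$ are known in advance. In round $n$, a player chooses $s_n\in[-1,1]$, and then an opponent chooses $e_n\in[-1,1]$. The player *achieves* $D$ if some strategy guarantees
$$|y_t|\le D\quad(0\le t\le T),\qquad y_t=\sum_{n<t}(s_n+e_n)b_n. \tag{1}$$
This game models an ADC with no headroom. We play it on blocks of length $T$ and use the headroom only to cancel the remainder from the preceding block.

The greedy strategy, familiar from balancing games [11], achieves $O(T^{1/2})$ for bounded vectors. We show that $O(T^{1/3})$ is achievable in every fixed dimension. Our strategy uses the standard backward recursion for target sets [12], which erodes a convex body much as the games in [13] do. The main step is an inequality comparing the volume lost with the surface area lost.

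## IV. THEORETICAL STATEMENTS

The assumptions of Section II are in force throughout.

**Definition 1.** For $\theta\in\mathbb R$ and $0<h\le1$, let
$$R_\theta(h)=\min_{k\in\mathbb Z,\ k\ge1}\ \max\{k,\ \|k\theta\|/h\}.$$

This quantity lies between $1$ and $h^{-1/2}$. It stays bounded as $h\to0$ exactly when $\theta$ is rational.

**Theorem 1.** *Let $z_1$ be a boundary pole of multiplicity $m$, let $z_2$ be any boundary pole, and write $z_1/z_2=e^{2\pi i\theta}$. Then*
$$\gamma\ \ge\ c\,\delta\,h^{1-m}R_\theta(h)^m .$$

The next theorem gives the worst-case growth rate for every filter in our class.

**Theorem 2.**

*(i) If every boundary pole is a root of unity, then $\gamma\asymp\delta h^{1-m}$.*

*(ii) Otherwise, $\gamma\le C\delta h^{1-3m/2}$. Moreover, there is a sequence $h_j\to0$, depending only on $G$, such that $\gamma\ge c\,\delta h^{1-3m/2}$ for every alphabet with $h=h_j$.*

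With one irrational frequency, the lower bound is sharp at every headroom.

**Theorem 3.** *Suppose the boundary poles that are not roots of unity are exactly $e^{\pm i\pi\theta}$, with any multiplicity. Then*
$$\gamma\ \asymp\ \delta\,h^{1-m}R_\theta(h)^m .$$
*In particular, $\gamma\asymp\delta h^{1-3m/2}$ on the whole range $0<h\le1/3$ if and only if $\theta$ is badly approximable.*

These results also show when the positive headroom assumed in [1] is needed.

**Corollary 1.** *If $\epsilon=0$, then $\gamma<\infty$ if and only if every boundary pole is simple and is a root of unity.*

**Definition 2.** A *no-overload DSM* has finitely many real taps $a_1,a_2,\dots$ with $\sum_k|a_k|\le1+2h$. It outputs a level $u[n]$ nearest to $r[n]+\sum_ka_ke[n-k]$. The residual $e[n]$ is this number minus $u[n]$, and $e[n]=0$ for $n<0$.

The restriction on the taps is the usual $\ell^1$ condition, which ensures $|e[n]|\le\delta/2$.

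**Theorem 4.** *Let $U$ be uniform with $\delta\le2$. Suppose the boundary poles are $l$ simple pairs $e^{\pm i\pi\theta_j}$, and that $\max_j\|k\theta_j\|\ge ck^{-1/l}$ for all $k\ge1$. For sufficiently small $h$, every no-overload DSM has*
$$\mathcal J_1\ge c\,\delta h^{-l/2},$$
*whereas $\gamma\le C\delta h^{-1/2}$.*

## V. NUMERICAL EXAMPLES

Let $G_\theta(z)=z/(z^2-2z\cos\pi\theta+1)$, and let $\theta_*=(\sqrt5-1)/2$, which is badly approximable. Theorems 2 and 3 give the following orders.

| Filter | Order of $\gamma/\delta$ |
|---|---|
| $(z+1)/(z(z-1))$, the example of [1] | $1$ |
| $G_{1/3}$ | $1$ |
| $G_{\theta_*}$ | $h^{-1/2}$ |
| $z/(z-1)^2$ | $h^{-1}$ |
| $z/(z-1)^2+G_{1/3}$ | $h^{-1}$ |
| $z/(z-1)^2+G_{\theta_*}$ | $h^{-2}$ |

The last row shows that the poles cannot be treated separately. Its two summands cost $h^{-1}$ and $h^{-1/2}$, but their sum costs $h^{-2}$.

Good rational approximations produce plateaus. For $\theta=\pi-3$, we have $R_\theta(h)=7$ when $1.3\cdot10^{-3}\le h\le2\cdot10^{-2}$, and $R_\theta(h)=113$ when $2.7\cdot10^{-7}\le h\le7.8\cdot10^{-5}$.

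The angles $\theta_1=2^{1/3}$ and $\theta_2=2^{2/3}$ satisfy the hypothesis of Theorem 4, because $1,\theta_1,\theta_2$ is a basis of a real cubic field [14]. For the fourth-order filter $G_{\theta_1}+G_{\theta_2}$, no-overload DSMs on those alphabets therefore lose a factor of at least $ch^{-1/2}$.

## VI. CONCLUSION

For every filter with poles on the unit circle and none outside it, we have found the worst-case exponent with which the optimal error grows as the headroom vanishes. It is $m-1$ if the boundary poles are roots of unity, and $3m/2-1$ otherwise.

The constants have not been optimized, and we make no claim that the general converter is cheap to implement. With several irrational frequencies, the bounds match along a sequence of headrooms. They match at all headrooms if an angle in Theorem 1 is badly approximable. The order at each individual headroom is left open for the remaining filters.

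## VII. APPENDIX

**Observation 1.** *Let $0<h\le1$ and $R=R_\theta(h)$.*

*(a) We have $1\le R\le h^{-1/2}$, and $R_\theta(h')\le(h/h')R$ for $h'\le h$.*

*(b) Any $\lfloor1/(hR)\rfloor$ consecutive multiples of $\theta$ come within $3/(2R)$ of every point of $\mathbb R/\mathbb Z$.*

*(c) If $\theta$ is irrational, then $R\to\infty$ as $h\to0$, and $R\ge(2h)^{-1/2}$ along a sequence $h\to0$.*

*(d) For irrational $\theta$, we have $\inf_h h^{1/2}R>0$ if and only if $\theta$ is badly approximable.*

*Proof.* Dirichlet's theorem gives, for every real $Q\ge1$, coprime integers $j,k$ with $1\le k\le Q$ and $|k\theta-j|<1/Q$. Taking $Q=h^{-1/2}$ shows that $R\le h^{-1/2}$. The rest of (a) follows from the definition.

For (b), take $Q=1/(hR)$. Then $\|k\theta\|/h<R$, so $k\ge R$. For $0\le n<k$, the point $n\theta$ is within $1/k$ of $nj/k$. These fractions run through all multiples of $1/k$ modulo $1$. Hence the points $n\theta$, and any translate of them, are $3/(2k)$-dense.

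The first claim in (c) is immediate. If $k_j\ge2$ is a continued fraction denominator of $\theta$, then $\|k\theta\|>1/(2k_j)$ for $1\le k<k_j$ [14]. Thus $R\ge k_j$ at $h=1/(2k_j^2)$.

For (d), a minimizing $k$ satisfies $k\|k\theta\|\le hR^2$. Conversely, for any $k$, the choice $h=\|k\theta\|/k$ gives $hR^2\le k\|k\theta\|$. ∎

The proof of Theorem 1 uses two lemmas.

**Lemma 1.** *For every map $\upsilon:[-1,1]\to U$, there are inputs $r^\pm$ whose errors $w^\pm=r^\pm-\upsilon(r^\pm)$ satisfy*
$$w^+\ge-\epsilon,\qquad w^-\le\epsilon,\qquad w^+-w^-\ge\delta/3 .$$

*Proof.* The error at $r=1$ is at least $-\epsilon$, and the error at $r=-1$ is at most $\epsilon$. It suffices to find two inputs whose errors differ by at least $\delta/3$. We then take the largest and smallest errors among those two inputs and $\pm1$.

Let $u'<u''$ be consecutive levels at distance $\delta$. If $\upsilon$ takes values on both sides of this gap, it does so at arbitrarily close inputs, and these inputs suffice. If $\upsilon\le u'$ everywhere, the error at $1$ is at least $\delta-\epsilon$. It then exceeds the error at $-1$ by at least $\delta-2\epsilon\ge\delta/3$. The remaining case is symmetric. ∎

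**Lemma 2.** *Let $\zeta$ be a boundary pole, $|\nu|=1$, $0<\sigma\le1/3$, and $N\ge1$ an integer. Suppose every point of the unit circle is within $\sigma/4$ of some $(\nu/\zeta)^n$ with $0\le n<N$. Put $\mu=(1+\sigma^2)^{-1/(2N)}$. Then*
$$\gamma_1\ge4^{-d}\,|G(\nu/\mu)|\,\Delta,\qquad \Delta=\frac{\delta\sigma}{40N}-\epsilon. \tag{2}$$

*Proof.* Assume $\Delta>0$, and fix an ADC with $\mathcal J_1<\infty$.

*Step 1: the test signal.* Put $\lambda=\mu\nu$ and $M_{-1}=1$. Divide time into windows $jN\le n<(j+1)N$. Given $|M_{jN-1}|=1$, the hypothesis provides a first time $n_j$ in window $j$ with
$$|\nu^{\,n_j-jN+1}M_{jN-1}-\zeta^{n_j}|\le\sigma/4 .$$
Using independent fair signs $\xi_j$, define
$$M_n=\begin{cases}\lambda M_{n-1}(1+i\sigma\xi_j),&n=n_j,\\ \lambda M_{n-1},&\text{at other times in the window.}\end{cases}$$
The choice of $\mu$ makes $|M_n|=1$ again at the end of the window. Also $|M_n|\le2$ at all times.

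Set $Z_n=M_n-\zeta^n$ and $Z_n^\circ=\lambda M_{n-1}-\zeta^n$. These agree except at the times $n_j$. At such a time, $1-\sigma^2/2\le|\lambda M_{n_j-1}|\le1$, so
$$|Z^\circ_{n_j}|\le\sigma/4+\sigma^2/2 .$$
The two possible values of $Z_{n_j}$ are at least $2\sigma(1-\sigma^2/2)$ apart. Their mean modulus is therefore at least $\sigma(1-\sigma^2/2)$. Since $\sigma\le1/3$, it follows that
$$\sum_{n\text{ in window }j}\mathbb E\big(|Z_n|-|Z_n^\circ|\big)\ge\sigma/2. \tag{3}$$

Let $\chi$ be uniform on the unit circle and independent of the signs, and put $f_n=\operatorname{Re}(\chi Z_n)$. Let $\mathcal F_n$ be generated by $\chi,M_0,\dots,M_n$. Then
$$\mathbb E[M_n\mid\mathcal F_{n-1}]=\lambda M_{n-1},\qquad f_n^\circ:=\mathbb E[f_n\mid\mathcal F_{n-1}]=\operatorname{Re}(\chi Z_n^\circ). \tag{4}$$

*Step 2: the input.* At time $n$, apply Lemma 1 to $\Upsilon_n$ with the past inputs fixed. Use $r^+$ if $f_n\ge0$, and $r^-$ otherwise. Make the choice of $r^\pm$ once for each history of signs. Then $w^\pm$ is $\mathcal F_{n-1}$-measurable and $w[n]$ is $\mathcal F_n$-measurable.

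Let $\alpha^\pm=\mathbb E[\max(\pm f_n,0)\mid\mathcal F_{n-1}]$. Lemma 1 gives
$$\mathbb E[f_nw[n]\mid\mathcal F_{n-1}]=\alpha^+w^+-\alpha^-w^-\ge\tfrac\delta3\min(\alpha^+,\alpha^-)-\epsilon|\alpha^+-\alpha^-| .$$
Here $\alpha^+-\alpha^-=f_n^\circ$ and $2\min(\alpha^+,\alpha^-)=\mathbb E[|f_n|\mid\mathcal F_{n-1}]-|f_n^\circ|$. The process $M$ is independent of $\chi$, and averaging $|\operatorname{Re}(\chi Z)|$ over $\chi$ gives $2|Z|/\pi$. Since $|Z_n^\circ|\le3$, we obtain
$$\mathbb E[f_nw[n]]\ge\frac{\delta}{3\pi}\,\mathbb E\big(|Z_n|-|Z_n^\circ|\big)-2\epsilon .$$
By (3) and $6\pi<20$,
$$\liminf_{T\to\infty}\frac1T\sum_{n<T}\mathbb E[f_nw[n]]\ge2\Delta. \tag{5}$$

*Step 3: removing the fixed sinusoid.* Fix any input, and let $Y_T=\sum_{n<T}\zeta^nw[n]$. Take a minimal realization $x[n+1]=Ax[n]+Bw[n]$ of $G$, and a left eigenvector $v$ of $A$ for the eigenvalue $\bar\zeta$. Controllability gives $vB\ne0$, and $|vx[T]|=|vB|\,|Y_T|$.

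By observability, $x[T]$ is a fixed linear function of finitely many samples of $q$ and $w$ starting at time $T$. Since $w$ is bounded and $\mathcal J_1<\infty$, we get $\sum_{t\le T}|Y_t|=O(T)$. The sequence $Y_t$ starts at zero and has bounded increments, so this sum is at least a constant times $|Y_T|^2$. Thus $Y_T/T\to0$ for every input.

Bounded convergence and (5) now give
$$\liminf_{T\to\infty}|X_T|\ge2\Delta,\qquad X_T=\frac1T\sum_{n<T}\mathbb E[\chi M_nw[n]]. \tag{6}$$

*Step 4: passing to the output.* List the boundary poles with multiplicity as $\zeta_1,\dots,\zeta_d$, and let
$$F(z)=\prod_{j=1}^d\frac{z-\zeta_j}{z-\mu\zeta_j}.$$
The impulse response of each factor has $\ell^1$ norm $2$. On $|z|=1/\mu$, each factor has modulus at least $1/2$, because $|z-\zeta_j|\ge1-\mu$ there.

The filter $\tilde G=FG$ is stable. Its response $\tilde q$ to $w$ is therefore uniformly bounded, and $\sum_{n<T}|\tilde q[n]|\le2^d\sum_{n<T}|q[n]|$.

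By (4), $\mathbb E[\chi M_tw[t-k]]=\lambda^k\,\mathbb E[\chi M_{t-k}w[t-k]]$ for $0\le k\le t$. Summing against the exponentially decaying impulse response of $\tilde G$ gives
$$\frac1T\sum_{t<T}\mathbb E[\chi M_t\tilde q[t]]=\tilde G(1/\lambda)X_T+o(1).$$
Because $\tilde q$ is bounded, the reverse Fatou lemma applies. With $|M_t|\le2$ and (6), it yields
$$2^d\mathcal J_1\ge\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\tilde q[t]|\ge|\tilde G(1/\lambda)|\Delta\ge2^{-d}|G(1/\lambda)|\Delta .$$
Finally, $G$ is real, so $|G(1/\lambda)|=|G(\nu/\mu)|$. ∎

### Proof of Theorem 1

We first use the one-step argument of [3]. Let $g[k]$ be the first nonzero sample of the impulse response. At each time $n$, one of the two inputs of Lemma 1 makes $|q[n+k]|\ge|g[k]|\delta/6$. Hence $\gamma_1\ge c\delta$, which proves the theorem for $h$ bounded away from zero.

Now let $h$ be small, and put $R=R_\theta(h)$. We apply Lemma 2 in one of two ways.

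- If $R<240$, take $\zeta=z_1$, $\sigma=1/3$, $N=\lfloor1/(240h)\rfloor$ and $\nu=z_1e^{2\pi i/N}$. The density hypothesis holds because $\pi/N\le1/12$ for small $h$.
- If $R\ge240$, take $\zeta=z_2$, $\nu=z_1$, $\sigma=80/R$ and $N=\lfloor1/(hR)\rfloor$. The density hypothesis follows from Observation 1(b), since $3\pi/R\le\sigma/4$.

In both cases $\Delta\ge\epsilon$. Since $1/\mu-1\le\sigma^2/(2N)$, both cases also give $|\nu/\mu-z_1|\le Ch/R$. Near $z_1$ we have $|G(z)|\ge c|z-z_1|^{-m}$. Thus (2) gives
$$\gamma_1\ge c\,\epsilon\,(R/h)^m=c\,\delta h^{1-m}R^m.\qquad∎$$

The upper bounds use three further lemmas.

**Lemma 3.** *If $|b_n|\le1$ for all $n$, the player in (1) achieves $2dT^{1/3}$.*

*Proof.* For a compact convex set $K$, let $K\circ b$ be the union of all translates of the segment $[-b,b]$ contained in $K$. This set is compact and convex. It is symmetric about the origin if $K$ is.

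Let $K_T$ be the ball of radius $\rho=2dT^{1/3}$ about the origin, and set $K_n=K_{n+1}\circ b_n$. If $y_n\in K_n$, then $y_n$ lies on a translate of $[-b_n,b_n]$ inside $K_{n+1}$. The player chooses $s_n$ so that $y_n+s_nb_n$ is the midpoint of that translate. This ensures $y_{n+1}\in K_{n+1}$.

It remains to show that $K_0$ is nonempty, since it then contains the origin. This is clear for $d=1$, so let $d\ge2$.

Write $V$ for volume and $S$ for surface area, with $S=0$ for sets of zero volume. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and put $\Pi=(d-1)\omega_{d-1}\rho^{d-2}$. We claim that if $K\subset K_T$ is a convex body, $K'=K\circ b$, $|b|\le1$ and $0<\alpha\le1$, then
$$\alpha\,\big(V(K)-V(K')\big)\le S(K)-S(K')+2\alpha^2\Pi. \tag{7}$$

We may assume $b\ne0$. Let $Q$ be the projection of $K$ onto $b^\perp$, and write
$$K=\{(x,t):x\in Q,\ -f_-(x)\le t\le f_+(x)\}.$$
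The chord length $\ell=f_++f_-$ is concave. The set $K'$ is the part of $K$ lying over $P=\{\ell\ge2|b|\}$. Put $E=Q\setminus P$, and write $|E|$ for its $(d-1)$-dimensional volume. Then
$$V(K)-V(K')\le2|E|.$$
If $|P|=0$, claim (7) follows from $S(K)\ge2|Q|$. Suppose, then, that $|P|>0$.

The coarea formula states that the total variation of a nonnegative function is the integral of the perimeters of its superlevel sets [15]. Apply it to $\ell\mathbf 1_Q$ and $\ell\mathbf 1_P$ in $b^\perp$, and subtract:
$$\int_E|\nabla\ell|+\int_{\partial Q}\ell-\int_{\partial P}\ell=\int_0^{2|b|}\big(\operatorname{Per}\{\ell>t\}-\operatorname{Per}P\big)\,dt\ge0. \tag{8}$$
The inequality holds because perimeter is monotone under inclusion of convex sets. The same monotonicity bounds each perimeter by $\Pi$, so coarea also gives $\int_E|\nabla\ell|\le2\Pi$. When $d=2$, boundary integrals here are sums over endpoints.

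The boundaries of $K$ and $K'$ each consist of two graphs and a vertical wall. By the triangle inequality and (8),
$$\begin{aligned}S(K)-S(K')&=\int_E\Big(\sqrt{1+|\nabla f_+|^2}+\sqrt{1+|\nabla f_-|^2}\Big)+\int_{\partial Q}\ell-\int_{\partial P}\ell\\&\ge\int_E\Big(\sqrt{4+|\nabla\ell|^2}-|\nabla\ell|\Big).\end{aligned}$$
For $x\ge0$, Cauchy–Schwarz gives
$$\sqrt{4+x^2}\ge2\alpha+\sqrt{1-\alpha^2}\,x\ge2\alpha+(1-\alpha^2)x.$$
Hence $S(K)-S(K')\ge2\alpha|E|-2\alpha^2\Pi$, which proves (7).

Suppose some $K_n$ has zero volume. Sum (7) from $K_T$ down to the first such set, with $\alpha=T^{-1/3}$. This gives $\alpha V(K_T)\le S(K_T)+2\alpha^2T\Pi$. After division by $\rho^{d-1}$, it reads
$$2d\,\omega_d\le d\,\omega_d+\frac{d-1}{d}\,\omega_{d-1}.$$
The unit ball contains a double cone of volume $2\omega_{d-1}/d$, so $\omega_{d-1}\le d\omega_d/2$. This is a contradiction. ∎

We now fix the vectors of the game. Given $T$, define $b_n\in\mathbb R^d$ for $0\le n<2T$ as follows. For each boundary pole $e^{i\omega}$ with $0\le\omega\le\pi$, and each integer $j\ge0$ below its multiplicity, include the coordinates
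$$(n/T)^j\cos\omega n,\qquad(n/T)^j\sin\omega n. \tag{9}$$
Omit the sine if $\omega\in\{0,\pi\}$. Then $|b_n|\le C$.

**Lemma 4.** *There is $C_0\ge1$, depending only on $G$, with the following property. If the player achieves $D\ge1$ for the vectors $b_0,\dots,b_{T-1}$ in (9), and $hT\ge C_0D$, then $\gamma_\infty\le C\epsilon T^m$.*

*Proof.* Let $\Gamma=T^{-1}\sum_{T\le n<2T}b_nb_n^\top$. By summation by parts, the oscillating terms in its entries vanish as $T\to\infty$. The limit is block diagonal, and each block is a positive multiple of a Gram matrix of monomials on $[1,2]$. Since $T\ge C_0$, choosing $C_0$ large makes $\Gamma^{-1}$ uniformly bounded.

To one play of the game, associate the packet
$$v_n=\begin{cases}\dfrac\delta2(s_n+e_n),&0\le n<T,\\[2mm]-\dfrac{\delta}{2T}\,b_n^\top\Gamma^{-1}y_T,&T\le n<2T.\end{cases}$$
On the second half, $|v_n|\le C\delta D/T\le\epsilon$, provided $C_0$ is large enough. Furthermore,
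$$\sum_{n<2T}v_nb_n=0,\qquad\Big|\sum_{n<t}v_nb_n\Big|\le C\epsilon T\quad(t\le2T). \tag{10}$$

The ADC starts a new play every $T$ samples. In round $n$ of a block, it computes
$$\bar w=\tfrac\delta2s_n+v^{\rm prev}_{T+n},$$
where $v^{\rm prev}$ is the preceding packet, or zero in the first block. It then outputs a level $u$ nearest to $r-\bar w$.

Since $|\bar w|\le\delta/2+\epsilon$, we have $|r-\bar w|\le\max U+\delta/2$. Therefore $r-u=\bar w+\delta e_n/2$ for some $e_n\in[-1,1]$, which the ADC treats as the opponent's move. Thus $w$ is the sum of the shifted packets, and $|w|\le2\delta$.

Split $G$ by partial fractions into a stable part and a boundary part. The stable part contributes at most $C\delta\le C\epsilon T$ to $|q|$.

The impulse response $g_b$ of the boundary part is a sum of polynomials of degree below $m$, multiplied by powers of the boundary poles. By the binomial theorem, there are vectors $\Lambda_t$ such that
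$$g_b[t-n]=\langle\Lambda_t,b_n\rangle\qquad(0\le n<\min(t,2T)),$$
with $|\Lambda_t|\le CT^{m-1}$ for $t\le2T$. By (10), the response to one packet is at most $C\epsilon T^m$, and it vanishes for $t\ge2T$. At most two packets contribute at any time. ∎

**Lemma 5.** *Let $k,k'\ge1$ be integers, and let $\kappa,\kappa'\ge0$ have sum $1$. For the vectors (9), the player achieves*
$$C\Big(T\max_z|1-\kappa z^k-\kappa'z^{k'}|+\kappa k+\kappa'k'\Big),$$
*where $z$ ranges over the boundary poles.*

*Proof.* Play $s_n=-\kappa e_{n-k}-\kappa'e_{n-k'}$, with $e_n=0$ for $n<0$. Fix $t\le T$, and put $\psi(n)=(n/T)^j\mathbf 1_{n<t}$ for $n\ge0$. Each coordinate of $y_t$ is the real or imaginary part of a sum
$$\sum_{0\le n<t}e_nz^n\big(\psi(n)-\kappa z^k\psi(n+k)-\kappa'z^{k'}\psi(n+k')\big).$$
The sequence $\psi$ is bounded by $1$ and has total variation at most $2$. Hence $\sum_n|\psi(n+k)-\psi(n)|\le2k$, and likewise for $k'$. The displayed sum therefore has modulus at most
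$$T|1-\kappa z^k-\kappa'z^{k'}|+2(\kappa k+\kappa'k').\qquad∎$$

From now on, $L$ is an even positive integer such that $z^L=1$ for every boundary pole $z$ that is a root of unity.

### Proof of Theorem 2

(i) Theorem 1 with $z_2=z_1$ gives the lower bound. Lemma 5 with $k=L$ and $\kappa=1$ gives $D\le C$. Lemma 4 then applies with $T=\lceil C/h\rceil$ and gives the upper bound.

(ii) After rescaling the vectors, Lemma 3 gives $D\le CT^{1/3}$. Lemma 4 applies with $T=\lceil Ch^{-3/2}\rceil$ and gives $\gamma_\infty\le C\delta h^{1-3m/2}$.

For the lower bound, let $z_1$ have multiplicity $m$, and let $z$ be a boundary pole that is not a root of unity. The quotient of $z_1/\bar z$ by $z_1/z$ is $z^2$, so at least one of these two ratios is not a root of unity. Apply Theorem 1 and Observation 1(c) to that ratio. ∎

### Proof of Theorem 3

*Lower bound.* If $e^{i\pi\theta}$ has multiplicity $m$, apply Theorem 1 to this pole and its conjugate. Otherwise, take a root of unity $z_1$ of multiplicity $m$, and put $z_2=e^{i\pi\theta}$. The angle in Theorem 1 is then $\theta'=j/L-\theta/2$ for an integer $j$. Since $\|Lk\theta\|\le2L\|k\theta'\|$, we have $R_\theta\le2LR_{\theta'}$, and the bound follows.

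*Upper bound.* Let $0<h'\le h$ and $R=R_\theta(h')$. Choose $k\le R$ with $k\theta\equiv\beta\pmod1$ and $0<|\beta|\le h'R$. By Observation 1(b), there is $1\le k'\le1/(h'R)$ with $k'\theta\equiv-\beta'\pmod 1$, where $\beta'$ has the sign of $\beta$ and $1/R\le|\beta'|\le4/R$. Set
$$\kappa=\frac{\beta'}{\beta+\beta'},\qquad\kappa'=\frac{\beta}{\beta+\beta'}.$$
Then $\kappa'\le h'R^2$, so $\kappa k+\kappa'k'\le2R$.

Use the delays $Lk$ and $Lk'$ in Lemma 5. The expression $1-\kappa z^{Lk}-\kappa'z^{Lk'}$ vanishes at those boundary poles that are roots of unity. At $z=e^{\pm i\pi\theta}$, its first-order Taylor terms cancel because $\kappa\beta=\kappa'\beta'$. Its modulus there is at most
$$\tfrac12\pi^2L^2(\kappa\beta^2+\kappa'\beta'^2)=\tfrac12\pi^2L^2\beta\beta'\le2\pi^2L^2h'.$$
Thus the player achieves $D=C_1(Th'+R)$, where $C_1\ge1$ depends only on $G$.

Take $h'=h/(2C_0C_1)$ and $T=\lceil2C_0C_1R/h\rceil$. Then $hT\ge C_0D$, and Observation 1(a) gives $T\le CR_\theta(h)/h$. Lemma 4 yields the upper bound. The last assertion of the theorem follows from Observation 1(d). ∎

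### Proof of Corollary 1

The proof of Theorem 1 uses only that $U\subset[-1-\epsilon,1+\epsilon]$ and that $U$ has a gap of length $\delta\ge3\epsilon$. For an alphabet with zero headroom, its conclusion therefore holds for every $h\in(0,1/3]$. Let $h\to0$. The bound diverges if $m\ge2$. It also diverges if some boundary pole is not a root of unity, by the choice of ratio in the proof of Theorem 2(ii).

Conversely, suppose all boundary poles are simple roots of unity. The DSM with the single tap $a_L=1$ has $|e[n]|\le\delta/2$ and $w[n]=e[n]-e[n-L]$. The filter $(1-z^{-L})G(z)$ is stable, so $q$ is uniformly bounded. ∎

### Proof of Theorem 4

The upper bound on $\gamma$ is Theorem 2(ii) with $m=1$. For the lower bound, let $H(z)=1-\sum_ka_kz^{-k}$, so that $w=He$.

The input can impose any residual sequence with $|e[n]|<\delta/2$. Indeed, the required error satisfies $|w[n]|\le\delta+\epsilon$. The progression $U+w[n]$ has step $\delta\le2$, minimum at most $1$, and maximum at least $-1$. It therefore meets $[-1,1]$, and a point of the intersection serves as $r[n]$.

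Impose $e[n]=(\delta/4)\cos\omega n$. If $HG$ has a pole on the unit circle, resonance gives $\mathcal J_1=\infty$. Otherwise, letting $\omega/\pi$ range over the irrationals and applying the maximum principle gives
$$\mathcal J_1\ge\frac{\delta}{2\pi}\sup_{|z|\ge1}|H(z)G(z)|. \tag{11}$$

In this case $H$ vanishes at every boundary pole. Using $|\cos\pi x|\le1-4\|x\|^2$, we obtain for each $j$
$$1=\sum_ka_k\cos\pi k\theta_j\le1+2h-4\sum_k|a_k|\,\|k\theta_j\|^2 .$$
Sum over $j$ and apply the hypothesis on the angles. This gives $\sum_k|a_k|k^{-2/l}\le Ch$. Consequently $\sum_{k\le K}|a_k|\le1/4$ for $K=ch^{-l/2}$.

At $z=e^{i\pi\theta_1+2/K}$, we then have
$$|H(z)|\ge1-\tfrac14-\tfrac53e^{-2}>\tfrac12 .$$
For small $h$, also $|G(z)|\ge cK$. Substituting in (11) gives $\mathcal J_1\ge c\,\delta h^{-l/2}$. ∎
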